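\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theor}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ind}{\mathbf{1}}

\title{Minimax estimation of state-dependent random effects in fractional diffusion models from short or censored trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}: We observe $n$ independent fractional diffusions whose drift is linear in a random effect, and we estimate the $\beta$-H\"older density of this effect on $[0,1]$. The effect may multiply a function of the state, and each trajectory may be censored at an arbitrary stopping time. The information carried by a trajectory is then random and dependent on the noise, so the problem is not a deconvolution. We show that the pointwise minimax risk is nevertheless governed by a single quantity, the upper tail of this information. We give upper and lower bounds that hold for every model and every $n$. They match, inside the support and at its boundary, under a doubling condition on the tail. In particular, the density can be estimated consistently on an arbitrarily short horizon. For Lipschitz coefficients and a fixed horizon, the interior rate is $(\log n)^{-\beta}$ when the effect multiplies a function of linear growth, and $(\log\log n/\log n)^{\beta}$ when this function grows like a smaller power. A constrained maximum likelihood estimator attains both. For mean-reverting models we find the minimax order for all $n$ and all horizons $T\ge1$. The rate of directly observed effects is reached if and only if $T\gtrsim n^{2/(2\beta+1)}$, whatever the Hurst index $H\in[\frac12,1)$. The proof rests on an It\^o formula for likelihood ratios at complex values of the effect.

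\medskip
\noindent\textbf{Keywords}: Random effects; Fractional Brownian motion; Minimax rates; Censored data; Stieltjes transform.

\section{Introduction}

Stochastic differential equations (SDEs) with random effects describe a population of subjects that share a dynamical law but differ in the value of a parameter. When the fluctuations have long memory, the driving noise is often taken to be a fractional Brownian motion (fBm). Likelihood inference for such equations is based on the fundamental martingale of \cite{NVV} and the Girsanov formula of \cite{KLR}.

The law of the random effect is the main statistical target. Parametric methods are developed in \cite{DGS} for Brownian noise and in \cite{Dai} for fractional noise; see \cite{Del} for a review. Nonparametric estimation was studied by Comte, Genon-Catalot and Samson \cite{CGS}, then by Dion and Genon-Catalot \cite{DG}, and for fBm by El Omari et al.\ \cite{EEF}. Chebli, Fathallah and Slaoui \cite{CFS} treat densities on $[0,1]$ with Bernstein polynomials, with particular attention to the boundary. They formulate a general model, analyse the case where the effect multiplies a deterministic function of time, and propose censored data as a further problem.

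These works use two mechanisms. The first estimates each effect from its own trajectory and smooths the estimates. It requires the horizon $T$ to tend to infinity; the adaptive estimators of \cite{CGS}, for example, take $T=n^2$. The second works for fixed $T$, but needs a statistic equal to the effect plus an independent error. It leads to deconvolution, whose rates are well understood \cite{Fan}, including for small noise \cite{Dela}, compact support \cite{Mei}, and unequal variances unrelated to the signal \cite{DM}.

Neither mechanism applies on a fixed horizon when the effect multiplies a function of the state. The basic example is an Ornstein--Uhlenbeck process with a random speed of mean reversion. The precision of the individual estimate then depends both on the effect and on the error of that estimate. The same difficulty arises when a trajectory is stopped on reaching a threshold. We know of no minimax lower bound for these models, and of no general consistency result that does not let $T$ grow.

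In this paper we consider
\begin{equation}\label{model}
dX_t=\big(a(t,X_t)+\phi\, b(t,X_t)\big)\,dt+\sigma(t)\,dW^H_t,\qquad X_0=x_0,
\end{equation}
observed up to a stopping time $T$. Let $V$ be the observed Fisher information of one trajectory about its effect. Theorem \ref{main} bounds the minimax risk at a point $x$ from both sides in terms of the law of $V$ given $\phi=x$, with constants that do not depend on the model. Under a doubling condition the bounds match. Thus the dependence between information and noise, however strong, does not change the order of the risk. Theorems \ref{fixed} and \ref{unif} give the resulting rates for multiplicative effects.

The main step is the identity \eqref{key}. It expresses the Stieltjes transform of the density through the mixture likelihood along a single path, up to a remainder that is exponentially small in the information of that path. It plays the role of a Carleman formula \cite{Aiz}. Several other ingredients are borrowed. Using the information as a clock is classical in sequential estimation \cite[Chapter 17]{LS}. The reduction of a minimax problem to a Hellinger modulus is due to Donoho and Liu \cite{DL}, and Polyanskiy and Wu \cite{PW} bound such moduli by complex analysis in other mixture models. Our lower bound uses moment matching, as in \cite{CL}. Related regimes for binomial mixtures, where the number of trials is deterministic, were found by Lee and Kennedy \cite{LK}.

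Section \ref{s2} sets out the model and the assumptions. Section \ref{s3} contains the general results, and Section \ref{s4} applies them to fractional diffusions. Section \ref{s5} lists what remains open. All proofs are in Section \ref{s6}, and the Appendix states the classical theorems that we use.

\section{Model, notations and assumptions}\label{s2}

We observe $n$ independent copies $X^1,\dots,X^n$ of the solution of \eqref{model}, each up to its own stopping time $T$, which may be constant. Here $W^H$ is a normalized fBm with $H\in[\frac12,1)$, and $a$, $b$, $\sigma>0$ are known. The effect $\phi$ is independent of $W^H$ and has an unknown density $f$ on $[0,1]$. Let $Q_\varphi$ be the law of one observed trajectory given $\phi=\varphi$, and let $P_f=\int Q_\varphi f(\varphi)\,d\varphi$.

\medskip\noindent\textbf{Notations.}
Let $k_H(t,s)=\kappa_H^{-1}s^{1/2-H}(t-s)^{1/2-H}$ and $w_t^H=c_Ht^{2-2H}$, with the constants of \cite{NVV}, so that $\int_0^tk_H(t,s)\,dW^H_s$ is a martingale with bracket $w^H_t$. Put
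\[
Z_t=\int_0^t\frac{k_H(t,s)}{\sigma(s)}\,dX_s,\qquad
J_2(t)=\frac{d}{dw^H_t}\int_0^tk_H(t,s)\frac{b(s,X_s)}{\sigma(s)}\,ds,
\]
and define $J_1$ like $J_2$, with $a$ in place of $b$. Set
\[
U_t=\int_0^tJ_2\,(dZ-J_1\,dw^H),\qquad V_t=\int_0^tJ_2^2\,dw^H,\qquad U=U_T,\quad V=V_T.
\]

For $\beta>0$ and $r=\lceil\beta\rceil$, let $\|f\|_\beta$ be the sum of $\|f^{(j)}\|_\infty$, $j<r$, and of the H\"older constant of order $\beta-r+1$ of $f^{(r-1)}$. For fixed $R>1$, let $\cF$ be the set of densities on $[0,1]$ with $\|f\|_\beta\le R$. Write
\[
\cH^2(f_1,f_2)=\int\Big(\sqrt{dP_{f_1}}-\sqrt{dP_{f_2}}\Big)^2,\qquad
\cR_n(x)=\inf_{\tilde f}\sup_{f\in\cF}\Big(\E_f\big(\tilde f(x)-f(x)\big)^2\Big)^{1/2},
\]
where the infimum is over all estimators.

Fix $x\in[0,1]$. Put $\nu=1$ if $x\in(0,1)$ and $\nu=2$ if $x\in\{0,1\}$. For $\lambda\ge1$ and $v>0$, define
\begin{equation}\label{hdef}
h(\lambda,v)=\begin{cases}\lambda^{1/2-\nu}\,v^{-1/2},&\lambda\le v,\\[4pt]
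\Big(\dfrac{1+\log(\lambda/v)}{\lambda}\Big)^{\nu},&\lambda>v,\end{cases}
\end{equation}
and $h(\lambda,0)=\infty$. This function is continuous and decreasing in each variable. It changes by a bounded factor when $\lambda$ or $v$ does. The model enters only through the upper quantiles of $V$:
\[
v_x(\lambda)=\max\{v\ge0:\ Q_x(V\ge v)\ge e^{-\lambda}\},\qquad h_x(\lambda)=h\big(\lambda,v_x(\lambda)\big).
\]
Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\beta$, $R$ and $x$. We write $\asymp$ for two-sided bounds and $\log_+=\max(\log,0)$.

\medskip\noindent\textbf{Assumptions.}
\begin{enumerate}
\item[(A1)] For every $y\in[0,1]$, under $Q_y$, the variables $T$ and $V$ are a.s.\ finite and $U_t-yV_t$ is a continuous local martingale with bracket $V_t$. Moreover, for every $\varphi\in[0,1]$,
\[
\frac{dQ_\varphi}{dQ_y}=\exp\Big((\varphi-y)U-\frac{\varphi^2-y^2}{2}V\Big).
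\]
\item[(A2)] $f\in\cF$.
\item[(A3)] There are $D,\lambda_0\ge1$ such that $h_x(\lambda)\le D\,h_x(2\lambda)<\infty$ for all $\lambda\ge\lambda_0$.
\end{enumerate}

\noindent\textbf{Comments on the assumptions.}
\begin{itemize}
\item (A1) is the Girsanov formula of \cite{KLR}. It is the only property of the model used in Section \ref{s3}. The results of that section therefore hold for any other noise with a likelihood of this form. No ergodicity and no lower bound on $V$ are required.
\item The densities in (A2) may vanish, and they need not vanish at $0$ or $1$.
\item (A3) serves only to make our bounds match. It holds if $v_x(\lambda)\asymp\lambda^\gamma$ for large $\lambda$ and some $\gamma\ge0$. It also holds if $c\le v_x(\lambda)\le C\lambda^\gamma$ for large $\lambda$ and some $\gamma<1$.
\end{itemize}

\section{Minimax estimation of the random effects density}\label{s3}

\subsection{Stability of the mixture}

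The next two propositions show that $h(\lambda,v)$ is the resolution available when a fraction $e^{-\lambda}$ of the trajectories carry information $v$. In both, (A1) holds, $\lambda\ge1$, $v>0$ and $h=h(\lambda,v)\le1$.

\begin{prop}\label{stab}
If $Q_x(V\ge v)\ge e^{-\lambda}$, then for all $f_1,f_2\in\cF$,
\[
|f_1(x)-f_2(x)|\le Ch^\beta+e^{C\lambda}h^{-1/2}\,\cH(f_1,f_2).
\]
\end{prop}

\begin{prop}\label{instab}
Suppose that $Q_x(V>v)\le e^{-\lambda}$, or that $\lambda=1$. For every $0<\rho_0\le c$ there is $f\in\cF$ with
\[
|f(x)-1|=\rho_0h^\beta\qquad\text{and}\qquad \cH^2(f,1)\le C\rho_0^2\,h^{2\beta+1}e^{-\lambda/4}.
\]
\end{prop}

\subsection{The minimax risk}

For $K>0$, put
\[
r_n(K)=\min\Big\{1,\ \inf_{\lambda\ge1}\max\Big(h_x(\lambda),\ \big(e^{K\lambda}/n\big)^{\frac1{2\beta+1}}\Big)\Big\}.
\]

\begin{theor}\label{main}
There are constants $c$, $C$ and $K\ge1$, depending only on $\beta$, $R$ and $x$, such that for every model satisfying (A1) and every $n\ge1$,
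\[
c\,r_n(1/4)^\beta\ \le\ \cR_n(x)\ \le\ C\,r_n(K)^\beta .
\]
\end{theor}

\begin{coro}\label{cor}
Assume (A1) and (A3), and let $\Lambda_n=\lambda_0+\log_+\big(n\,h_x(\lambda_0)^{2\beta+1}\big)$. Then, for all $n\ge1$,
\[
\cR_n(x)\asymp\min\Big\{1,\ \max\Big(n^{-\frac1{2\beta+1}},\ h_x(\Lambda_n)\Big)\Big\}^{\beta},
\]
with constants depending only on $\beta,R,x,D,\lambda_0$. For a fixed model, $\cR_n(x)\asymp h_x(\log n)^\beta$ as $n\to\infty$.
\end{coro}

So in a fixed model the rate is set by the largest information found in a sample of size $n$ with $\phi=x$. Theorem \ref{main} also has two consequences that do not need (A3).

\begin{coro}\label{cor2}
Consider a fixed model satisfying (A1).
\begin{enumerate}
\item $\cR_n(x)\to0$ if and only if $Q_x(V>0)>0$. In that case $\cR_n(x)=O\big((\log\log n/\log n)^{\nu\beta}\big)$.
\item $\cR_n(x)=O(n^{-\epsilon})$ for some $\epsilon>0$ if and only if $Q_x(V\ge v)\ge v^{-\gamma}$ for some $\gamma>0$ and all large $v$.
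\end{enumerate}
\end{coro}

\subsection{Maximum likelihood estimator and its asymptotic properties}

The upper bound of Theorem \ref{main} uses an estimator built from tests. For a fixed model a simpler one suffices. Let $(U^j,V^j)$ be the statistics of the $j$-th trajectory, and let $\hat f_n$ be a measurable maximizer over $\cF$ of
\[
f\longmapsto\sum_{j=1}^n\log\int_0^1\exp\Big(\varphi U^j-\frac{\varphi^2}{2}V^j\Big)f(\varphi)\,d\varphi .
\]
This is a concave maximization over a convex compact set. It uses neither the law of $V$ nor the point $x$.

\begin{theor}\label{mle}
For a fixed model satisfying (A1) and (A3), as $n\to\infty$,
\[
\sup_{f\in\cF}\E_f\big(\hat f_n(x)-f(x)\big)^2\asymp\cR_n(x)^2 .
\]
\end{theor}

\section{Applications to fractional diffusions}\label{s4}

We first consider the multiplicative model
\begin{equation}\label{mult}
dX_t=\big(a(X_t)+\phi\,b(X_t)\big)\,dt+dW^H_t,\qquad X_0=x_0,
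\end{equation}
with $a$ and $b$ Lipschitz and a deterministic horizon $T$. In this section the constants may also depend on $a$, $b$, $x_0$ and $H$.

\begin{theor}\label{fixed}
In model \eqref{mult}, fix $T>0$ and $x\in[0,1]$, and let $n\to\infty$.
\begin{enumerate}
\item If $\liminf_{|y|\to\infty}|b(y)/y|>0$, then $\cR_n(x)\asymp(\log n)^{-\nu\beta}$.
\item If $b\not\equiv0$ and $b(y)=O(|y|^\gamma)$ at infinity for some $\gamma\in[0,1)$, then $\cR_n(x)\asymp(\log\log n/\log n)^{\nu\beta}$.
\end{enumerate}
In both cases $\hat f_n$ attains the rate. The constants may depend on $T$.
\end{theor}

\begin{theor}\label{unif}
In model \eqref{mult}, let $S=a+xb$. Assume that for some $c_0>0$ and all $y>y'$,
\[
|b(y)-b(y')|\ge c_0(y-y')\qquad\text{and}\qquad S(y)-S(y')\le-c_0(y-y').
\]
Put $\Lambda=\log(e+nT^{-\beta-1/2})$. Then, uniformly in $n\ge1$ and $T\ge1$,
\[
\cR_n(x)\asymp\max\Big\{n^{-\frac1{2\beta+1}},\ \frac{\Lambda^{1/2-\nu}}{\sqrt{T+\Lambda}}\Big\}^{\beta}.
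\]
In particular, $\cR_n(x)=O(n^{-\beta/(2\beta+1)})$ if and only if $n^{2/(2\beta+1)}=O(T)$.
\end{theor}

Theorem \ref{unif} covers the fractional Ornstein--Uhlenbeck model $dX_t=-(\mu+\phi)X_t\,dt+dW^H_t$ with $\mu>0$. The order of the risk does not depend on $H$. It also stays the same for all horizons between $1$ and $\log n$, because in that range the rate is set by the rare trajectories that make a large excursion.

\begin{ex}[Deterministic information]
If $b$ depends only on time and $T$ is constant, as in \cite{CFS}, then $V$ is deterministic and $h_x(\lambda)=h(\lambda,V)$. Corollary \ref{cor} applies with $\lambda_0=1$. In the fractional Vasicek model $V=c_HT^{2-2H}$, so the rate of directly observed effects requires $T^{2-2H}\gtrsim n^{2/(2\beta+1)}$. Long memory thus penalizes an additive effect, but not a random speed of mean reversion.
\end{ex}

\begin{ex}[Censoring at a threshold]
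Let $X_t=\phi t+W^H_t$ be observed until $T=\inf\{t:X_t=1\}$, so that $V=w^H_T$. Let $x\in(0,1]$. For large $t$,
\[
Q_x(T>t)\le\Prob(xt+W^H_t\le1)\le e^{-cw^H_t}.
\]
With drift $-1$, the threshold is never reached with some probability $p>0$. A change of measure on $[0,t]$ and the Cauchy--Schwarz inequality give $p^2\le Q_x(T>t)\exp\big((1+x)^2w_t^H\big)$. Hence $v_x(\lambda)\asymp\lambda$ for large $\lambda$, and $\cR_n(x)\asymp(\log n)^{-\nu\beta}$. At $x=0$ we have $Q_0(T>t)=t^{H-1+o(1)}$ by \cite{Mol}, so the rate there is polynomial by Corollary \ref{cor2}.
\end{ex}

\section{Conclusion and perspective}\label{s5}

For a scalar effect that enters the drift linearly, finding the minimax rate reduces to estimating the tail of the observed information. This treats additive effects, multiplicative effects and informative censoring in the same way, at interior and boundary points.

Some questions remain. When $V$ has a polynomial tail, (A3) fails, and Theorem \ref{main} shows that the rate is polynomial without giving its exponent. The identity \eqref{key} relies on a division by a scalar, so it does not extend directly to vector effects or to drifts that are nonlinear in the effect. We have also assumed continuous observation and known $a$, $b$ and $\beta$.

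\section{Proofs}\label{s6}

By the symmetry $\varphi\mapsto1-\varphi$, we take $x=0$ when $\nu=2$. Put $J=[-x,1-x]$.

We apply Theorem A to $U_{t\wedge T}-xV_{t\wedge T}$ under $Q_x$. It gives a filtration $(\mathcal G_s)$ and a $(\mathcal G_s)$-Brownian motion $B$ on $[0,\infty)$ such that $V$ is a stopping time and $U-xV=B_V$. In the next two subsections, $\Prob$ and $\E$ refer to this space. For $z\in\mathbb C$ and a bounded function $g$ on $[0,1]$, let
\[
L_z(s)=\exp(zB_s-z^2s/2),\qquad p^g_s=\int_JL_u(s)\,g(x+u)\,du .
\]
By (A1), $L_u(V)=dQ_{x+u}/dQ_x$ for $u\in J$, and $p^f_V=dP_f/dQ_x$. Since $\E L_u(V)=1$, the stopped martingale is uniformly integrable, so
\begin{equation}\label{ui}
\E\big[L_u(V)\mid\mathcal G_s\big]=L_u(s\wedge V),\qquad u\in J .
\end{equation}
Finally, write
\[
\ell=\min\big(1,\sqrt{\lambda/v}\big),\qquad N=\frac{\lambda}{1+\log_+(\lambda/v)},\qquad\text{so that}\quad h=\ell/N^\nu .
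\]
The condition $h\le1$ implies $1\le N\le\lambda$. We denote by $\mathsf T_m$ and $\mathsf P_m$ the Chebyshev and Legendre polynomials.

\subsection{Proof of Proposition \ref{stab}}

Let $g=f_1-f_2$ and $\cH=\cH(f_1,f_2)$. For $\eta>0$, let $\Gamma$ be the union of the two positively oriented circles $|z\pm i\eta|=\eta/4$. Put
\[
\Phi(z)=\int_J\frac{g(x+u)}{z-u}\,du,\qquad |g|_\eta=\sup_{u\in J}\frac{|g(x+u)|}{(1+|u|/\eta)^\beta}.
\]

\begin{lem}\label{stieltjes}
If $\Prob(V\ge v)\ge e^{-\lambda}$ and $\eta^2v\ge1$, then
\[
\sup_\Gamma|\Phi|\le C\Big(e^{5\lambda-\eta^2v/6}\,|g|_\eta+e^{3\lambda}\eta^{-1/2}\,\cH\Big).
\]
\end{lem}

\begin{proof}
It\^o's formula gives $d(L_u/L_z)=(u-z)(L_u/L_z)(dB_s-z\,ds)$. We integrate over $[0,v]$, divide by $u-z$, and integrate against $g(x+u)\,du$. By the stochastic Fubini theorem, for each $z\in\Gamma$, almost surely,
\begin{equation}\label{key}
\Phi(z)=\frac1{L_z(v)}\int_J\frac{L_u(v)\,g(x+u)}{z-u}\,du+\int_0^v\frac{p^g_s}{L_z(s)}\,(dB_s-z\,ds).
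\end{equation}
The left-hand side is deterministic. We may therefore bound the right-hand side on any event of positive probability.

\emph{Choice of the event.} Let $\theta(s)=4\lambda+C_0+\frac14|\log(\eta^2s)|$, and let $\Omega_0$ be the event that $B_s^2\le s\theta(s)$ for all $s>0$. Apply the bound $\Prob(\sup_{s\le t}B_s^2>y)\le2e^{-y/(2t)}$ on each interval $2^{j-1}<\eta^2s\le2^j$. This yields
\[
\Prob(\Omega_0^c)\le2e^{-\lambda-C_0/4}\sum_{j\in\mathbb Z}2^{-(|j|-1)/16}\le e^{-\lambda}/2
\]
for an absolute constant $C_0$. So $\Omega_1=\Omega_0\cap\{V\ge v\}$ has probability at least $e^{-\lambda}/2$.

\emph{First term of \eqref{key}.} For $z=\xi+iy\in\Gamma$ we have $|\xi|\le\eta/4$ and $|y|\ge3\eta/4$. Using $|\xi B_s|\le\xi^2s+B_s^2/(4s)$, we get
\begin{equation}\label{damp}
|L_z(s)|^{-1}=e^{-\xi B_s+(\xi^2-y^2)s/2}\le\exp\Big(\frac{B_s^2}{4s}-\frac{\eta^2s}{6}\Big).
\end{equation}
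Also $L_u(v)\le\exp(B_v^2/v-u^2v/4)$ and $|z-u|\ge3\eta/4$. Since $\eta^2v\ge1$, the first term is bounded on $\Omega_0$ by
\[
\frac{C|g|_\eta}{\eta\sqrt v}\exp\Big(\frac54\theta(v)-\frac{\eta^2v}6\Big)\le Ce^{5\lambda-\eta^2v/6}\,|g|_\eta .
\]

\emph{Second term of \eqref{key}.} Let $\Delta_s=\big((p^{f_1}_{s\wedge V})^{1/2}-(p^{f_2}_{s\wedge V})^{1/2}\big)^2$. By \eqref{ui} and Jensen's inequality, $\E\Delta_s\le\cH^2$. Since $f_i\le R$, we have $p_s^{f_i}\le R\sqrt{2\pi/s}\,e^{B_s^2/(2s)}$. Therefore
\[
(p^g_s)^2\le Cs^{-1/2}e^{B_s^2/(2s)}\Delta_s\qquad\text{on }\{s\le V\}.
\]
Consider the predictable process $Y_s=p^g_sL_z(s)^{-1}\ind\{s\le V,\ B_s^2\le s\theta(s)\}$. By \eqref{damp},
\[
\E|Y_s|^2\le Ce^{4\lambda}\cH^2\,s^{-1/2}\max\big((\eta^2s)^{1/4},(\eta^2s)^{-1/4}\big)\,e^{-\eta^2s/3}.
\]
The It\^o isometry and the substitution $t=\eta^2s$ give
\[
\E\Big|\int_0^vY_s\,(dB_s-z\,ds)\Big|\le\Big(\int_0^\infty\E|Y_s|^2ds\Big)^{1/2}+|z|\int_0^\infty\big(\E|Y_s|^2\big)^{1/2}ds\le Ce^{2\lambda}\eta^{-1/2}\cH .
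\]
On $\Omega_1$, the process $Y$ coincides on $(0,v]$ with the integrand in \eqref{key}. By the local property of stochastic integrals, the two integrals agree a.s.\ on $\Omega_1$. Averaging \eqref{key} over $\Omega_1$ proves the lemma.
\end{proof}

We now recover $g(x)$ from $\Phi$ by means of a rational kernel with poles at $\pm i\eta$.

\paragraph{Construction of the kernel.}
Let $\eta=A\sqrt{\lambda/v}$, where $A\ge1$ will be chosen at the end. Until then, constants do not depend on $A$. Let $m$ be an odd integer in $[N,3N]$, and put
\[
\bar\ell=\min(1,\eta),\qquad \bar h=\bar\ell/m^\nu,\qquad\text{so that}\quad h/9\le\bar h\le\min(1,Ah).
\]
The polynomial $q_0(t)=\mathsf T_m(t)/(mt)$ is even. On $[-1,1]$ we have $|\mathsf T_m(t)|=|\sin(m\arcsin t)|$. Hence $|q_0(t)|\le\min(1,1/(m|t|))$ on $[-1,1]$, and $|q_0(t)|\ge1/2$ for $|t|\le1/m$. For complex $t$, the bound $|\mathsf T_m(t)|\le(|t|+\sqrt{|t|^2+1})^m$ and the maximum principle give $|q_0(t)|\le(3\max(1,|t|))^m$.

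Let $q(u)=q_0(u/\bar\ell)$ if $\nu=1$, and $q(u)=q_0\big((u/\bar\ell)^{1/2}\big)$ if $\nu=2$. In both cases $q$ is a polynomial of degree less than $m$. With $d=\lceil2\beta\rceil+2$, define
\[
k(u)=q(u)^{2d}\,(1+u^2/\eta^2)^{-4dm}.
\]
We claim that, for $u\in J$,
\begin{equation}\label{bump}
c\,\ind\{|u|\le\bar h\}\le k(u)\le C(1+|u|/\bar h)^{-d}.
\end{equation}
The lower bound holds because $|q(u)|\ge1/2$ and $mu^2/\eta^2\le1$ when $|u|\le\bar h$. For $|u|\le\bar\ell$, the upper bound follows from $q(u)^2\le\min(1,\bar h/|u|)$. If $|u|>\bar\ell$, then $\bar\ell=\eta$ and $t=|u|/\eta>1$. Using $1+t^2\ge2t$, we obtain
\[
k(u)\le\Big(\frac9{16t^2}\Big)^{dm}\le C(m^\nu t)^{-d}=C(\bar h/|u|)^d ,
\]
which proves \eqref{bump}.

\paragraph{Recovery of $g(x)$.}
Let $\tau(u)=\sum_{j<r}\tau_ju^j$ be the Taylor polynomial of $u\mapsto g(x+u)$ at $0$, and put $\|\tau\|=\sum_j|\tau_j|\bar h^j$. Then $|g(x)|\le\|\tau\|$, and
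\begin{equation}\label{taylor}
|\tau(z)|\le\|\tau\|(1+|z|/\bar h)^\beta\quad(z\in\mathbb C),\qquad |g(x+u)-\tau(u)|\le C|u|^\beta\quad(u\in J).
\end{equation}
The set $J$ contains $[0,\bar h/2]$ or $[-\bar h/2,0]$. So \eqref{bump}, \eqref{taylor} and the equivalence of norms on polynomials of degree less than $r$ give
\begin{equation}\label{gram}
c\,\bar h\|\tau\|^2\le\int_Jk\tau^2\le\Big|\int_Jk(u)\tau(u)g(x+u)\,du\Big|+C\bar h^{1+\beta}\|\tau\| .
\end{equation}
The rational function $k\tau$ vanishes at infinity and has poles only at $\pm i\eta$. Hence, for real $u$,
\[
k(u)\tau(u)=\frac1{2\pi i}\oint_\Gamma\frac{k(z)\tau(z)}{u-z}\,dz .
\]
The integral on the right of \eqref{gram} is thus at most $\eta\sup_\Gamma|k\tau|\,\sup_\Gamma|\Phi|$ in absolute value.

Write $\Xi$ for any quantity of the form $(CA)^{C\lambda}$. Since $m\le3N$, $N\le\lambda$ and $N\log_+(\lambda/v)\le\lambda$, we have
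\[
(\eta/\bar\ell)^m\le\big(A\max(1,\sqrt{\lambda/v})\big)^{3N}\le\Xi,\qquad\text{and so}\qquad\eta/\bar h\le\Xi .
\]
On $\Gamma$ we have $|q|\le(4\eta/\bar\ell)^m$ and $|1+z^2/\eta^2|\ge7/16$. It follows that $\sup_\Gamma|k\tau|\le\Xi\|\tau\|$, and \eqref{gram} yields
\[
\|\tau\|\le\Xi\sup_\Gamma|\Phi|+C\bar h^\beta .
\]
By \eqref{taylor}, $|g|_\eta\le\Xi(\|\tau\|+\bar h^\beta)$. We apply Lemma \ref{stieltjes}, noting that $\eta^2v=A^2\lambda$ and $\eta\ge\bar h$. For a constant $C_1$,
\[
\|\tau\|\le\Big((C_1A)^{C_1}e^{-A^2/6}\Big)^{\lambda}\big(\|\tau\|+\bar h^\beta\big)+\Xi\,\bar h^{-1/2}\cH+C\bar h^\beta .
\]
Choose $A$ so that $(C_1A)^{C_1}e^{-A^2/6}\le1/2$. As $\lambda\ge1$, the term in $\|\tau\|$ on the right can be absorbed. Since $\bar h\asymp h$ once $A$ is fixed, the proposition follows.\qed

\subsection{Proof of Proposition \ref{instab}}

Let $m=\lceil2N\rceil$. Define a function $\psi$, equal to zero outside the indicated interval, by
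\[
\psi(t)=\begin{cases}(1-t^2)^{r+1/2}\,\mathsf T_{2m+2r+2}(t)\quad\text{on }[-1,1],&\nu=1,\\[2pt]
(1-t)^{r+1}\,\mathsf P_{m+r+1}(1-2t)\quad\text{on }[0,1],&\nu=2.\end{cases}
\]
Then $|\psi|\le1=|\psi(0)|$. By the orthogonality relations of $\mathsf T$ and $\mathsf P$, the function $\psi$ is orthogonal to all polynomials of degree less than $m$.

Moreover, $\psi$ is of class $C^r$ on $\R$ if $\nu=1$ and on $[0,\infty)$ if $\nu=2$, with $\|\psi^{(j)}\|_\infty\le Cm^{\nu j}$ for $j\le r$. For $\nu=2$ this is Markov's inequality. For $\nu=1$, induction and Bernstein's inequality show that $\psi^{(j)}(\cos\omega)$ equals $\sin^{2r+1-2j}\omega$ times a trigonometric polynomial of degree $O(m)$ that is bounded by $Cm^j$.

Let $\alpha=\min(x,1-x)$ if $\nu=1$ and $\alpha=1/2$ if $\nu=2$. Put
\[
\rho=\rho_0h^\beta,\qquad g(x+u)=\rho\,\psi\big(u/(\alpha\ell)\big),\qquad f=1+g .
\]
Then $\int g=0$ and $\|g^{(j)}\|_\infty\le C\rho h^{-j}$ for $j\le r$. By interpolation, $\|g\|_\beta\le C\rho_0$. So $f\in\cF$ if $\rho_0$ is small enough. In the variable $u$, the function $g$ is supported on an interval $[u_0-\delta,u_0+\delta]\subset J\cap[-\ell/2,\ell/2]$.

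Let $\chi_s=(p^g_s)^2/p^1_s$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\cH^2(f,1)\le\E\chi_V,\qquad \chi_s\le\int_Jg(x+u)^2L_u(s)\,du .
\end{equation}
In particular $\cH^2(f,1)\le\rho^2\ell$. If $\lambda=1$, then $\ell=h$ and we are done. Assume now that $\Prob(V>v)\le e^{-\lambda}$.

\emph{Contribution of $\{V>v\}$.} For $u$ in the support of $g$ we have $u^2v\le\lambda/4$. By \eqref{ui} and the Cauchy--Schwarz inequality,
\[
\E\big[L_u(V);V>v\big]=\E\big[L_u(v);V>v\big]\le e^{u^2v/2-\lambda/2}\le e^{-3\lambda/8}.
\]
With \eqref{cs}, this gives $\E[\chi_V;V>v]\le\rho^2\ell e^{-3\lambda/8}$.

\emph{Contribution of $\{V\le v\}$.} The process $\chi$ is a nonnegative convex function of the martingale $(p^g,p^1)$. Hence $\E[\chi_V;V\le v]\le\E\chi_{V\wedge v}\le\E\chi_v$. Under $\tilde\Prob=L_{u_0}(v)\cdot\Prob$, the variable $\tilde B=B_v-u_0v$ is $\mathcal N(0,v)$, and
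\[
L_u(v)/L_{u_0}(v)=\exp\big((u-u_0)\tilde B-(u-u_0)^2v/2\big).
\]
Integrating over the symmetric interval $|u-u_0|\le\delta$ shows that $p_v^1/L_{u_0}(v)\ge2\delta e^{-\delta^2v/2}$. Put $\mu_j=\int(u-u_0)^jg(x+u)\,du$. Then $\mu_j=0$ for $j<m$, and $|\mu_j|\le2\rho\delta^{j+1}$. Thus, for any $\vartheta\ge1$,
\[
\E\chi_v\le\frac{e^{\delta^2v/2}}{2\delta}\,\tilde\E\Big(\frac{p^g_v}{L_{u_0}(v)}\Big)^2=\frac{e^{\delta^2v/2}}{2\delta}\sum_{j\ge m}\frac{v^j\mu_j^2}{j!}\le2\delta\rho^2\,\vartheta^{-m}e^{(\vartheta+1/2)\delta^2v}.
\]
Take $\vartheta=e\max(1,\lambda/v)$. Then $\log\vartheta=\lambda/N$, so $\vartheta^{-m}\le e^{-2\lambda}$. Since $\delta^2v\le\min(v,\lambda)/4$, we also have $(\vartheta+1/2)\delta^2v\le\lambda$. Therefore $\E\chi_v\le\rho^2\ell e^{-\lambda}$.

Adding the two contributions and using $\ell\le\lambda^2h$ completes the proof.\qed

\subsection{Proof of Theorem \ref{main}}

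\paragraph{Lower bound.}
Let $h=r_n(1/4)/2$ and $\lambda=4\log(nh^{2\beta+1})$. If $\lambda\le1$, apply Proposition \ref{instab} with $\lambda$ replaced by $1$ and with $v$ such that $h(1,v)=h$.

If $\lambda>1$, then $(e^{\lambda/4}/n)^{1/(2\beta+1)}=h<r_n(1/4)$, which forces $h_x(\lambda)>h$. So there is $v>v_x(\lambda)$ with $h(\lambda,v)=h$. For this $v$ we have $Q_x(V>v)\le e^{-\lambda}$, and Proposition \ref{instab} applies again.

In both cases a small constant $\rho_0$ gives $f\in\cF$ with $|f(x)-1|=\rho_0h^\beta$ and $\cH^2(f,1)\le1/n$. We conclude by Theorem B(ii).

\paragraph{Upper bound.}
Let $K=\max(1,2C)$, with $C$ as in Proposition \ref{stab}. As $\cR_n(x)\le R$, it suffices to show that $\cR_n(x)\le Ch^\beta$ whenever $\lambda\ge1$ and
\[
h=\max\big(h_x(\lambda),(e^{K\lambda}/n)^{1/(2\beta+1)}\big)\le1 .
\]
Choose $0<v\le v_x(\lambda)$ with $h(\lambda,v)=h$. By Proposition \ref{stab}, there is $\rho=Ch^\beta$ such that
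\begin{equation}\label{modulus}
\cH^2(f_1,f_2)\le1/n\quad\Longrightarrow\quad|f_1(x)-f_2(x)|\le\rho .
\end{equation}
Suppose that $|f_1(x)-f_2(x)|>j\rho$ with $j\ge1$. We apply \eqref{modulus} to $f_1$ and $f_1+(f_2-f_1)/j$. The convexity of $\cH^2$ then gives $\cH^2(f_1,f_2)>j/n$.

Consider the finitely many nonempty convex sets $\cF_i=\{f\in\cF:i\rho\le f(x)<(i+1)\rho\}$. For each pair with $|i-j|\ge2$, Theorem B(i) gives a test between $\cF_i$ and $\cF_j$ whose two errors are at most $e^{-(|i-j|-1)/2}$. Let $D_i$ be the largest value of $|i-j|$ for which the test prefers $j$ to $i$, and let $D_i=1$ if there is none. Let $\hat\imath$ minimize $D_i$.

Suppose that $f\in\cF_i$. If $|\hat\imath-i|\ge2$, one of $i$ and $\hat\imath$ loses their test. So in all cases $|\hat\imath-i|\le\max(D_i,D_{\hat\imath})=D_i$. A union bound gives $\E_fD_i^2\le C$. Hence $\E_f(\rho\hat\imath-f(x))^2\le C\rho^2$.\qed

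\subsection{Proof of Corollary \ref{cor}}

Write $\Lambda=\Lambda_n$, $h_0=h_x(\lambda_0)$ and $\bar\beta=2\beta+1$. By (A3) and monotonicity,
\begin{equation}\label{doub}
h_x(\lambda)\le C(\lambda'/\lambda)^Ch_x(\lambda')\qquad\text{for }\lambda_0\le\lambda\le\lambda'.
\end{equation}
For the upper bound, take $\lambda=\max(\lambda_0,\Lambda/(2K))$ in $r_n(K)$. Then $h_x(\lambda)\le Ch_x(\Lambda)$. If $nh_0^{\bar\beta}\le1$, then $\lambda=\lambda_0$ and $e^{K\lambda}/n\le C/n$. Otherwise $n=h_0^{-\bar\beta}e^{\Lambda-\lambda_0}$, and \eqref{doub} gives
\[
(e^{K\lambda}/n)^{1/\bar\beta}\le Ch_0e^{-\Lambda/(2\bar\beta)}\le Ch_x(\Lambda).
\]
For the lower bound, note first that $(e^{\lambda/4}/n)^{1/\bar\beta}\ge n^{-1/\bar\beta}$ for all $\lambda$. If $\lambda\le4\Lambda$, then $h_x(\lambda)\ge ch_x(\Lambda)$. If $\lambda>4\Lambda$, then $(e^{\lambda/4}/n)^{1/\bar\beta}\ge h_0\ge h_x(\Lambda)$.

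For a fixed model, $\Lambda_n\sim\log n$. Also $h_x(\lambda)\le h(\lambda,v_x(\lambda_0))\to0$, while $h_x(\lambda)\ge c\lambda^{-C}$ by \eqref{doub}. This gives the last assertion.\qed

\subsection{Proof of Corollary \ref{cor2}}

\begin{enumerate}
\item If $V=0$ a.s., then $h_x=\infty$ and $r_n(1/4)=1$. Otherwise $v_x(\lambda)$ is bounded away from zero for large $\lambda$, and we take $\lambda=(\log n)/(2K)$ in $r_n(K)$.
\item A polynomial lower bound on the tail gives $v_x(\lambda)\ge e^{\lambda/\gamma}$ for large $\lambda$, and the same choice of $\lambda$ yields a polynomial rate. Conversely, suppose that $r_n(1/4)=O(n^{-\epsilon})$. Values $\lambda>4\log n$ cannot achieve this, so $h_x(4\log n)=O(n^{-\epsilon})$. Since $h(\lambda,v)\ge\lambda^{-2}\min(1,v^{-1/2})$, we get $v_x(4\log n)\ge n^{\epsilon}$ for large $n$. That is, $Q_x(V\ge n^\epsilon)\ge n^{-4}$.\qed
\end{enumerate}

\subsection{Proof of Theorem \ref{mle}}

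We first bound the Hellinger error by a standard covering argument, as in \cite{WS}. Write $p^f=dP_f/dQ_x$ and $\delta=n^{-2\beta/(\beta+2)}$. By Theorem C, $\cF$ has a $\delta$-net $f_1,\dots,f_M$ in the uniform norm with $\log M\le C\delta^{-1/\beta}=Cn\sqrt\delta$.

If $\|\hat f_n-f_i\|_\infty\le\delta$, then $\cH^2(\hat f_n,f_i)\le\delta$ and $p^{\hat f_n}\le p^{f_i}+\delta p^1$. As $\hat f_n$ maximizes the likelihood, this implies
\[
\prod_{j=1}^n\frac{p^{f_i}+\delta p^1}{p^f}(X^j)\ge1 .
\]
By Markov's inequality for the square root of the product, this event has probability at most $\big(1-\cH^2(f_i,f)/2+\sqrt\delta\big)^n$ under $f$. A union bound shows that
\[
\cH^2(\hat f_n,f)\le C\sqrt\delta=Cn^{-\beta/(\beta+2)}
\]
outside an event of probability $\exp(-n^{2/(\beta+2)})$.

Now apply Proposition \ref{stab} with $\lambda=\epsilon\log n$ and $v=v_x(\lambda)$. By \eqref{doub}, $h_x(\lambda)\asymp h_x(\log n)\ge c(\log n)^{-C}$. For small $\epsilon$, the second term in Proposition \ref{stab} is bounded by a negative power of $n$, so it is negligible. The exceptional event is negligible too, because $|\hat f_n-f|\le R$. Corollary \ref{cor} completes the proof.\qed

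\subsection{Proof of Theorem \ref{fixed}}

The transform with kernel $k_H$ maps $W^H$ to a Gaussian martingale that spans the same Gaussian space \cite{NVV}. It therefore preserves Cameron--Martin norms. Hence $V=\|b(X)\|_T^2$, where
\[
\|u\|_T=\sup\Big\{\int_0^T\psi u\,dt:\ \psi\in L^2(0,T),\ \operatorname{Var}\int_0^T\psi\,dW^H\le1\Big\}.
\]
Recall that $\operatorname{Var}\int\psi\,dW^H$ is a constant multiple of $\int|\hat\psi(\omega)|^2|\omega|^{1-2H}d\omega$. So every extension $\tilde u\in L^2(\R)$ of $u$ satisfies
\begin{equation}\label{ext}
\|u\|_T\le C[\tilde u],\qquad\text{where}\quad[\tilde u]^2=\int|\hat{\tilde u}(\omega)|^2|\omega|^{2H-1}d\omega .
\end{equation}
For $H=\frac12$, $[\,\cdot\,]$ is a multiple of the $L^2$ norm. For $H>\frac12$, with $\nabla_\delta u=u(\cdot+\delta)-u$, Plancherel's formula gives
\begin{equation}\label{gagl}
[\tilde u]^2=c\int_\R\|\nabla_\delta\tilde u\|_2^2\,|\delta|^{-2H}d\delta .
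\end{equation}

In this subsection, constants may depend on $T$. Fix $H-\frac12<\kappa'<\kappa<H$. Taking $\psi$ proportional to $u$ on one side, and extending $u$ by zero on the other, we obtain
\begin{equation}\label{sand}
c\|u\|_{L^2(0,T)}\le\|u\|_T\le C\|u\|_{C^{\kappa'}[0,T]} .
\end{equation}
Put $\Theta=1+\|W^H\|_{C^\kappa[0,T]}$. Gronwall's lemma gives $\|X\|_{C^\kappa}\le C\Theta$. So $\|a(X)\|_T+\|b(X)\|_T\le C\Theta<\infty$ under every $Q_\varphi$. Assumption (A1) then follows from pathwise uniqueness and Girsanov's theorem, applied up to the times at which $V_t$ reaches $1,2,\dots$. By Theorem D, $\Prob(\Theta>C\sqrt\lambda)<e^{-\lambda}$.

\begin{enumerate}
\item The last two bounds give $v_x(\lambda)\le C\lambda$. Equation \eqref{mult} implies $\|W^H\|_{L^2}\le C(1+\|X\|_{L^2})$. Since $|b(y)|\ge c|y|-C$, \eqref{sand} yields $\sqrt V\ge c\,|\int_0^TW^H_t\,dt|-C$. The integral is a nondegenerate Gaussian variable, so $v_x(\lambda)\ge c\lambda$ for large $\lambda$. Thus $h_x(\lambda)\asymp\lambda^{-\nu}$.
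\item Here $\|b(X)\|_\infty\le C\Theta^\gamma$ and $\|b(X)\|_{C^\kappa}\le C\Theta$. Interpolation gives $\|b(X)\|_{C^{\kappa'}}\le C\Theta^{\gamma'}$, with $\gamma'=\gamma+(1-\gamma)\kappa'/\kappa<1$. So $v_x(\lambda)\le C\lambda^{\gamma'}$. Next, $W^H$ has full support, and $W^H\mapsto X$ is a homeomorphism between spaces of continuous paths. So $X$ visits $\{b\ne0\}$ with positive probability, and $v_x(\lambda)\ge c$ for large $\lambda$. Thus $h_x(\lambda)\asymp(\log\lambda/\lambda)^\nu$.
\end{enumerate}
In both cases (A3) holds. Corollary \ref{cor} and Theorem \ref{mle} give the result.\qed

\subsection{Proof of Theorem \ref{unif}}

We show that, uniformly in $T\ge1$ and $\lambda\ge1$,
\begin{equation}\label{quant}
v_x(\lambda)\asymp T+\lambda .
\end{equation}
Then $h_x(\lambda)\asymp\lambda^{1/2-\nu}(T+\lambda)^{-1/2}$. So (A3) holds with $\lambda_0=1$ and $D$ independent of $T$, and $\Lambda_n\asymp\Lambda$. Corollary \ref{cor} then gives the stated order. The last assertion follows because $cT^{-1/2}\Lambda^{-2}\le h_x(\Lambda)\le CT^{-1/2}$.

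\paragraph{Lower bound in \eqref{quant}.}
Let $I_j=[j-1,j]$ for $1\le j\le\lfloor T\rfloor$. Given $u$, define $\psi$ on each $I_j$ as $u$ minus its mean over $I_j$, and put $\psi=0$ elsewhere. The primitive of $\psi$ vanishes at the integers, so its $L^2$ norm is at most $\|\psi\|_2$. As $|\omega|^{1-2H}\le1+\omega^{-2}$, we get $\operatorname{Var}\int\psi\,dW^H\le C\|\psi\|_2^2$. Since $\int\psi u=\|\psi\|_2^2$, it follows that $\|u\|_T\ge c\|\psi\|_2$. For $u=b(X)$, the assumption on $b$ gives
\[
V\ge c\sum_j\iint_{I_j^2}(X_t-X_s)^2\,ds\,dt .
\]
Integration by parts shows that
\[
G_j:=\int_{I_j}\sin(2\pi t)\,dW^H_t=-2\pi\int_{I_j}\cos(2\pi t)X_t\,dt-\int_{I_j}\sin(2\pi t)S(X_t)\,dt .
\]
Both trigonometric factors have mean zero on $I_j$, and $S$ is Lipschitz. Hence $G_j^2\le C\iint_{I_j^2}(X_t-X_s)^2\,ds\,dt$, and $V\ge c\Sigma$ with $\Sigma=\sum_jG_j^2$.

The $G_j$ are jointly Gaussian and centered, with a common positive variance. Diagonalizing their covariance gives $\E e^{-t\Sigma}\le(1+2t\,\E\Sigma)^{-1/2}$, whence $\Prob(\Sigma\le\epsilon\,\E\Sigma)\le\sqrt{e\epsilon}$. Therefore $v_x(\lambda)\ge v_x(1)\ge cT$. Also $V\ge cG_1^2$, so $v_x(\lambda)\ge c\lambda$.

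\paragraph{Upper bound in \eqref{quant}.}
Let $y_*$ be the zero of $S$. Put $\tilde X=0$ on $(-\infty,0)$ and $\tilde X=X-y_*$ on $[0,T]$. After time $T$, let $\tilde X$ solve $\tilde X'=S(y_*+\tilde X)$. Define $O=O^0+O^1$, where both terms vanish for $t<0$ and
\[
O^0_t=(x_0-y_*)e^{-t},\qquad O^1_t=\int_0^{t\wedge T}e^{-(t-s)}\,dW^H_s,\qquad t\ge0 .
\]
The function $Y=\tilde X-O$ is absolutely continuous and solves $Y'=S(y_*+Y+O)+O$ a.e.\ on $\R$. Hence
\[
(\nabla_\delta Y)'=-c_t(\nabla_\delta Y+\nabla_\delta O)+\nabla_\delta O,\qquad\text{with }c_0\le c_t\le C .
\]
Variation of constants and Young's inequality give $\|\nabla_\delta\tilde X\|_2\le C\|\nabla_\delta O\|_2$. In the same way, $\|\tilde X\|_2\le C\|O\|_2$. By \eqref{gagl}, or directly if $H=\frac12$, we get $[b(y_*+\tilde X)-b(y_*)]\le C[O]$. Since $\|1\|_T^2=w^H_T\le CT$ and $[O^0]\le C$, \eqref{ext} yields
\begin{equation}\label{vbound}
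\sqrt V\le C\big(\sqrt T+[O^1]\big).
\end{equation}

It remains to apply Theorem D to $[O^1]$. We have $\widehat{O^1}(\omega)=(1+i\omega)^{-1}\int_0^Te^{-i\omega t}dW_t^H$. For $H>\frac12$, the second mean value theorem gives
\[
\E\Big|\int_0^Te^{-i\omega t}dW^H_t\Big|^2=2H(2H-1)\int_0^T(T-t)\,t^{2H-2}\cos(\omega t)\,dt\le CT|\omega|^{1-2H}.
\]
For $H=\frac12$ the left-hand side equals $T$. In both cases $\E[O^1]^2\le CT$.

Next, let $\psi$ satisfy $\int|\hat\psi|^2|\omega|^{1-2H}d\omega\le1$. Then
\[
\int\psi\,O^1\,dt=\int\psi^*\ind_{[0,T]}\,dW^H,\qquad\text{where}\quad\psi^*(s)=\int_s^\infty e^{-(t-s)}\psi(t)\,dt .
\]
Since $|\widehat{\psi^*}|\le|\hat\psi|$, Theorem E bounds the variance of this integral by a constant independent of $T$. Theorem D now gives $\Prob\big([O^1]>C\sqrt T+C\sqrt\lambda\big)<e^{-\lambda}$. With \eqref{vbound}, this proves \eqref{quant}.\qed

\section*{Appendix}

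We state here the classical results used above.

\medskip\noindent\textbf{Theorem A} (Dambis, Dubins and Schwarz; see \cite[Section V.1]{RY}). \emph{Let $M$ be a continuous local martingale with $M_0=0$ and $\langle M\rangle_\infty<\infty$. On an enlargement of the probability space, there are a filtration and a Brownian motion $B$ for it such that $\langle M\rangle_\infty$ is a stopping time and $M_t=B_{\langle M\rangle_t}$ for all $t\le\infty$.}

\medskip\noindent\textbf{Theorem B} (Le Cam; see \cite[Section 16.4]{LC} and \cite[Chapter 2]{Tsy}). \emph{Consider $n$ i.i.d.\ observations in a dominated model.}
\begin{enumerate}
\item[(i)] \emph{If two convex sets of laws satisfy $\int(\sqrt{dP}-\sqrt{dQ})^2\ge\epsilon$ for all $P$ in the first and $Q$ in the second, there is a test between them whose two error probabilities are at most $e^{-n\epsilon/2}$.}
\item[(ii)] \emph{If $\int(\sqrt{dP}-\sqrt{dQ})^2\le1/n$, then any estimator of a real parameter $t$ has mean squared error at least $c\,(t(P)-t(Q))^2$ under $P$ or under $Q$, where $c>0$ is absolute.}
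\end{enumerate}

\noindent\textbf{Theorem C} (Kolmogorov and Tikhomirov; see \cite[Theorem 2.7.1]{VW}). \emph{For $0<\delta\le1$, the set $\cF$ has a $\delta$-net in the uniform norm whose cardinality $M$ satisfies $\log M\le C\delta^{-1/\beta}$.}

\medskip\noindent\textbf{Theorem D} (Gaussian concentration; see \cite[Section 7.1]{Led}). \emph{Let $\Theta=\sup_i|G_i|$ be a.s.\ finite, where $(G_i)$ is a countable centered Gaussian family with variances at most $s^2$. Then $\E\Theta<\infty$ and $\Prob(\Theta\ge\E\Theta+t)\le e^{-t^2/(2s^2)}$ for $t\ge0$.}

\medskip\noindent\textbf{Theorem E} (see \cite{HMW}). \emph{For $|\gamma|<1$, the Hilbert transform is bounded on $L^2(\R,|\omega|^\gamma d\omega)$. Consequently, for every interval $I$,}
\[
\int\big|\widehat{\psi\ind_I}(\omega)\big|^2|\omega|^\gamma\,d\omega\le C_\gamma\int|\hat\psi(\omega)|^2|\omega|^\gamma\,d\omega .
\]

\end{document}
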